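# SIGNAL RECOVERY FROM DATA GROUPED BELOW THE NYQUIST RATE

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A bounded signal of bandwidth $\Omega$ is sampled with a small step $\tau$ in Gaussian noise of known variance. The samples are grouped by a grid with $\nu$ points per unit time, and their order within each block is lost. We study grids that are sparser than the Nyquist rate by a factor $D=\Omega/(\pi\nu)>1$. If $D$ is not an integer, the minimax pointwise mean square error, optimized over random grids, is $\tau^{1/p+o(1)}$ with $p=\lceil D\rceil$. The grids we construct to approach this rate are strongly nonuniform. Nonrandom grids cannot do better than $\tau^{1/(2p-1)}$ up to a logarithmic factor, and equidistant grids do not permit uniformly consistent recovery. However, independent uniform jitter of an equidistant grid of any size yields a polynomial rate, with a nonexplicit exponent.

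**KEYWORDS:** band-limited signals, data grouping, unordered samples, Nyquist rate, jitter, minimax rate

## 1. SIGNAL RECOVERY WITHOUT TIME LABELS

Reconstruction from samples usually relies on knowing when each sample was taken. Let $B(\Omega)$ be the class of real signals of bandwidth $\Omega$ that are bounded by one. These are the entire functions, real on the real axis, with $|f(z)|\le e^{\Omega|\operatorname{Im}z|}$. Such a signal is determined by its values on any lattice with more than $\Omega/\pi$ points per unit time. For stable reconstruction, this Nyquist rate cannot be lowered by placing the samples irregularly [2].

We consider the data
$$y_j=f(j\tau)+\varepsilon_j,\qquad j=0,\pm1,\dots,\tag{1}$$
where the $\varepsilon_j$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$ is known, and $\tau\to0$.

Pawlak and Stadtmüller [1] round the sampling instants to a grid of size $h$ and reconstruct $f$ from one weighted sum per block. They ask how many grid points a given accuracy requires, and they bound the error for $h\le\pi/\Omega$. We take up their question on the other side of the Nyquist rate, for two reasons.

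- (a) Time labels may be the scarce resource, as when readings are pooled for anonymity or accumulated in histograms.
- (b) Rounding destroys the order within a block, but not the values. A block carries more information than its sum, so the Nyquist rate need not be a barrier.

The closest earlier work is that of Kumar [3], who shows that one histogram does not determine a periodic band-limited signal, whereas ordered samples do. Mallick and Kumar [4] dispense with the order by sampling a finite set of locations with unequal probabilities. Power sums are used for shuffled linear regression in [5], [6], and permutations within blocks are studied in [7]. For shuffled monotone regression the optimal rate is only logarithmic [8]. The principle that a rate is governed by the number of moments needed for identification is familiar from Gaussian mixtures [9] and orbit recovery [10]. Here the class is infinite-dimensional, and the bounds must hold for all its members, not only generic ones.

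A *grid* is a possibly random sequence $\Gamma=\{\dots<c_k<c_{k+1}<\dots\}$ without finite accumulation points. Its randomization is independent of the noise, does not depend on $f$, and is known to the estimator. The grid has *density at most* $\nu$ if
$$E\,\#(\Gamma\cap I)\le\nu|I|+1\quad\text{for every bounded interval } I.\tag{2}$$
For each block $J=[c_k,c_{k+1})$ we observe only the unordered collection $\{y_i:i\tau\in J\}$.

Let $H_j$ be the Hermite polynomial satisfying $EH_j(x+\varepsilon_0)=x^j$, and put
$$\hat y_j(J)=\tau\sum_{i\tau\in J}H_j(y_i),\qquad j=1,\dots,P.\tag{3}$$
These statistics depend only on the size of the block and its first $P$ power sums. The case $j=1$ is the simple grouping rule of [1].

To estimate $f(t)$, take the blocks lying within distance $C_*\log(1/\tau)$ of $t$, where $C_*$ is a sufficiently large constant. Choose $g\in B(\Omega)$ that minimizes, to within $\tau$, the criterion
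$$\max_J\ \max_{j\le P}\Big|\hat y_j(J)-\int_J g^j\Big|,\tag{4}$$
and set $\hat f_P(t)=g(t)$. The choice can be made measurably from a countable set that is dense for locally uniform convergence.

## 2. ACCURACY OF RECONSTRUCTION FROM SPARSE GRIDS

We measure accuracy by
$$\operatorname{MSE}(\hat f)=\sup_{f\in B(\Omega)}\ \sup_t\ E(\hat f(t)-f(t))^2,$$
where the expectation is over the noise and the grid. Put $D=\Omega/(\pi\nu)$. The bounds below hold for all sufficiently small $\tau$, and $c,C$ denote positive constants that do not depend on $\tau$.

**Theorem 1** *Let $D>1$ and $p=\lceil D\rceil$.*

*(i) If $D$ is not an integer, then for every $\gamma>0$ there is a random grid of density at most $\nu$, not depending on $\tau$, such that*
$$\operatorname{MSE}(\hat f_p)\le C\tau^{1/p-\gamma}.$$

*(ii) For every grid of density at most $\nu$, which may depend on $\tau$, and every estimator,*
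$$\operatorname{MSE}(\hat f)\ge c\,\tau^{1/p}(\log 1/\tau)^{-12}.$$

For noninteger $D$ the optimal error is therefore $\tau^{1/p+o(1)}$, and its exponent is a step function of the grid density. For each integer $p\ge2$, any density above $\Omega/(p\pi)$ suffices for the accuracy $\tau^{1/p+o(1)}$, and no density below $\Omega/(p\pi)$ does. For integer $D$ the theorem only places the exponent between $1/(D+1)$ and $1/D$.

The next result shows that randomization is necessary.

**Theorem 2** *(i) Let $D>1$ and $p=\lceil D\rceil$. For every nonrandom grid of density at most $\nu$ and every estimator,*
$$\operatorname{MSE}(\hat f)\ge c\,\tau^{1/(2p-1)}(\log1/\tau)^{-4}.$$

*(ii) Let $c_k=c_0+kh$, where $h\ge\pi/\Omega$ and $c_0$ may be random. If $h/\tau$ is an integer, then every estimator has $\operatorname{MSE}(\hat f)\ge1/4$.*

The grid of Theorem 1(i) consists of clusters of short blocks separated by long ones. Recovery remains possible when every block is arbitrarily long.

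**Theorem 3** *Let $0<h_0<h$ and $c_k=kh+U_k$, where the $U_k$ are independent and uniform on $[0,h_0]$. There is an integer $P$, depending only on $\Omega h$ and $h_0/h$, such that*
$$\operatorname{MSE}(\hat f_P)\le C\tau^{1/(2P)}.$$

Thus an arbitrarily small known jitter of the grid removes the obstruction of Theorem 2(ii). The number $P$ and the constants in the upper bounds come from compactness arguments and are not explicit. We make no claim about the cost of minimizing (4).

The upper bounds use model (1) only through the estimate
$$E\Big(\hat y_j(J)-\int_Jf^j\Big)^2\le C\tau\tag{5}$$
for blocks of bounded length. This holds because the variance is $O(\tau)$ and, by Bernstein's inequality $|f'|\le\Omega$, so is the Riemann sum error. The upper bounds therefore extend to unobserved Poisson sampling instants of rate $1/\tau$.

## 3. PROOFS OF THE UPPER BOUNDS

We cut the time axis into cells. In most cells, the error $g-f$ turns out either to be small or to have more zeros than its bandwidth can sustain.

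### 3.1 The grids

We take a cell length $T$ as the unit of time, so that the bandwidth becomes $\omega=\Omega T$. Cell $k$ is $[k,k+1]$.

*Cluster grid* (Theorem 1). Since $p>D$, we can fix $L\ge2$ with $m:=Lp>D(L+1)$. Let $T=(L+1)/\nu$. In the new unit the grid points are
$$k+x_k+l\eta,\qquad k\in\mathbb Z,\quad l=0,\dots,L.$$
The $x_k$ are independent and uniform on $[0,1/16]$, and $\eta\le1/(16L)$ is chosen below. An independent uniform shift of the whole grid gives (2). We condition on this shift and move the origin accordingly.

*Jittered grid* (Theorem 3). Let $T=3h$, so that each cell has three grid points, and fix an integer $m>\omega/\pi$.

In both cases $m\pi>\omega$, the cells are independent, and all blocks have length at most $3/2$. For each $k$ there is a block $J\subset[k,k+3/2]$ whose intersection with cell $k$ has length at least $\ell_0>0$, where $\ell_0$ does not depend on $\eta$. We call it the *long block*.

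### 3.2 Two lemmas on band-limited functions

Write $|u|_k=\max_{[k,k+1]}|u|$ and $\|u\|_k=\max_{|z-k|\le2}|u(z)|$.

For a real polynomial $Q$ of degree at most $d$,
$$\operatorname{meas}\{t\in\mathbb R:|Q'(t)|>\lambda|Q(t)|\}\le C_0d/\lambda,\tag{6}$$
with an absolute constant $C_0$. This is the weak type inequality for the Hilbert transform of a finite measure [11]. Indeed, $Q'/Q$ is the transform of a measure with a unit mass for each real root and a Cauchy density for each nonreal root.

The first lemma is in the spirit of the good intervals of [12], but counts cells rather than energy.

**Lemma 1** *For every $\beta>0$ there is $M=M(\omega,\beta)$ with the following property. Let $u$ be entire and real on $\mathbb R$, with $|u(z)|\le(2+\omega)e^{\omega|\operatorname{Im}z|}$, and let $R\ge1$ be an integer. Then*
$$\|u\|_k\le M(|u|_k+e^{-R})\tag{7}$$
*for all but at most $\beta R$ integers $|k|\le R$.*

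*Proof.* By Cauchy's estimates on $|z|=6R$, a Taylor polynomial $Q$ of degree $d\le CR$ approximates $u$ within $e^{-R}$ on $|z|\le3R$. We may assume $Q\not\equiv0$. Let $z_i$ be its roots. Since $\log|1+z|\le\operatorname{Re}z+|z|^2/2$, for real $t$ and $|z-t|\le3$ we have
$$\log\Big|\frac{Q(z)}{Q(t)}\Big|\le3\Big|\frac{Q'(t)}{Q(t)}\Big|+\frac92\sum_i|t-z_i|^{-2}.$$

Outside the intervals $|t-\operatorname{Re}z_i|\le1/\lambda$, the last sum has integral at most $2d\lambda$. So it exceeds $\lambda^2$ on a set of measure at most $4d/\lambda$. By (6), the right side is at most $3\lambda+5\lambda^2$ outside a set of measure $(C_0+4)d/\lambda$.

Choose $\lambda=\lambda(\omega,\beta)$ so that this measure is at most $\beta R$. All but $\beta R$ cells then contain a point outside the set, and (7) holds in these cells with $M=2e^{3\lambda+5\lambda^2}$. ∎

The second lemma uses a Gaussian multiplier, as in [13]. Put $a=\min\{1,(m\pi-\omega)/2\}$.

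**Lemma 2** *For every $\gamma>0$ there are $\beta>0$ and $R_0$ with the following property. Let $v$ be entire with $|v(z)|\le2e^{\omega|\operatorname{Im}z|}$, let $R\ge R_0$ be an integer, and let $\zeta>0$. Suppose that all but at most $\beta R$ integers $|k|\le R$ satisfy one of the conditions*

*(S) $\|v\|_k\le\zeta$;*

*(Z) $v$ has at least $m$ zeros in $|z-k|<1/8$, counted with multiplicity.*

*Then $|v|_0\le e^{\gamma R}(\zeta+e^{-aR})$.*

*Proof.* Assume $v\not\equiv0$. Let $\mathcal Z$ be the set of $k$ satisfying (Z), with zeros $z_{k,1},\dots,z_{k,m}$. Let $\mathcal S$ be the set of the other $k$ satisfying (S), and let $\mathcal E$ be the rest. The function
$$\Phi(z)=\frac{v(z)e^{-az^2/R}}{\sin^m\pi z}\ \prod_{k\in\mathcal Z}\prod_{i=1}^m\frac{z-k}{z-z_{k,i}}\ \prod_{k\in\mathcal E}(z-k)^m$$
is analytic in the rectangle $|\operatorname{Re}z|\le R+\frac12$, $|\operatorname{Im}z|\le R$, with the discs $|z-k|<1/4$, $k\in\mathcal S$, removed. We compare its values on the boundary of this domain with its values on the circle $|z-\frac12|=1$. Both sets are at distance at least $1/4$ from the integers, so $|\sin\pi z|\ge ce^{\pi|\operatorname{Im}z|}$ on them.

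On the small circles, the first factor is at most $C\zeta$ in modulus. On the sides of the rectangle, with $z=x+iy$, it is at most
$$C\exp\big(-2a|y|+a(y^2-x^2)/R\big)\le Ce^{-aR}.$$

The logarithm of the modulus of each factor in the double product is at most $1/(4|z-k|)$ in absolute value. On both sets, that product therefore lies between $R^{-C}$ and $R^C$ in modulus.

Let $l=\#\mathcal E$. The last product is at most $(4R)^{ml}$ in the rectangle. On the circle it is at least $(l!/4^l)^m$, because the $j$-th nearest integer is at distance at least $j/4$. For $\beta\le1$, the ratio of these two bounds is at most $(16e/\beta)^{m\beta R}$.

The maximum principle now gives
$$|v|\le CR^C(16e/\beta)^{m\beta R}(\zeta+e^{-aR})$$
on the circle, and hence on $[0,1]$. Take $\beta$ small and then $R_0$ large. ∎

### 3.3 Moments in one cell

Fix $M$ and $C_1$. Let $\mathcal F$ consist of the functions that are analytic and bounded by $2M$ in $|z|<2$, real on the real axis, and satisfy $\max_{[0,1]}|u|=1$. This family is compact for locally uniform convergence, and so is the set of triples $(F,w,\theta)$ with
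$$F(0)=0,\qquad F'\in\mathcal F,\qquad w\in\mathcal F,\qquad0\le\theta\le C_1.$$
For such a triple put
$$\mu_j(J)=\int_Jw\sum_{i=0}^{j-1}(F+\theta w)^iF^{j-1-i}.$$
For $\theta>0$ this equals $\theta^{-1}\int_J[(F+\theta w)^j-F^j]$.

We say that the grid has the *local property* with parameters $(P,\delta,q)$ if for each $F$ there is an event of probability at least $1-q$, determined by the grid points in $[0,1)$, on which the following holds for all $w$ and $\theta$:

> If $|\mu_j(J)|\le\delta$ for all $j\le P$ and all blocks $J$ with both end points in $[0,1)$, then $w$ has at least $m$ zeros in $|z|<1/8$.

We use the following observation twice. Let $x$ be random in a compact set, and let $\rho(F,x)\ge0$ be jointly continuous and almost surely positive for each $F$. Then for every $q>0$ there is $\kappa>0$ with
$$\Pr\{\rho(F,x)<\kappa\}\le q\quad\text{for all }F.\tag{8}$$
This follows from Dini's theorem applied to $F\mapsto E(2-\rho/\kappa)_+$ as $\kappa\downarrow0$.

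**Lemma 3** *For all $M,C_1,q>0$ there are $\eta,\delta>0$ such that the cluster grid has the local property with $P=p$.*

*Proof.* Write $x=x_0$. By (8), we may work on the event $|F'(x)|\ge\kappa$. Put $\delta=\eta^{m+p}$. The implied constants below depend only on $L,p,M,C_1,\kappa$. For $0\le y\le L$ define
$$\tilde F(y)=\frac{F(x+\eta y)-F(x)}\eta=F'(x)y+O(\eta),\qquad\tilde w(y)=w(x+\eta y),$$
$$K_j=\sum_{i=0}^{j-1}(\tilde F+\theta\tilde w/\eta)^i\tilde F^{j-1-i}.$$
Since $|F(x)|\le1$, the binomial theorem and the hypothesis on the $\mu_j$ give
$$\Big|\int_{l-1}^l\tilde wK_j\,dy\Big|\le2^j\eta^{-j}\delta=O(\eta^m),\qquad j\le p,\quad l\le L.\tag{9}$$

First use (9) with $j=1$ and $l=1,2$. The function $\tilde w$ differs from a linear function by $O(\eta^2)$, and a linear function is determined by these two integrals. Hence $\tilde w=O(\eta^2)$, and so
$$K_j=j\,(F'(x)y)^{j-1}+O(\eta).$$

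Next write $\tilde w=Q+O(\eta^m)$, where $Q$ is the Taylor polynomial of degree less than $m$. On such polynomials
$$\|Q\|=\max_{j\le p,\ l\le L}\Big|\int_{l-1}^ly^{j-1}Q(y)\,dy\Big|$$
is a norm. Indeed, if it vanishes, then $Q$ has $p$ zeros inside each of the $L$ intervals, and $Lp=m$. From (9) we get $\|Q\|\le C(\eta\|Q\|+\eta^m)$, so $\|Q\|=O(\eta^m)$ for small $\eta$. Reading off the coefficients of $Q$,
$$w^{(i)}(x)=O(\eta),\qquad0\le i<m.$$

Suppose the conclusion failed along a sequence $\eta\to0$. A subsequence of the corresponding functions $w$ would converge to a member of $\mathcal F$ with a zero of order at least $m$ in $[0,1/16]$. This contradicts Hurwitz's theorem. ∎

The next proof expresses moments through branches of the inverse function, as in the polynomial moment problem [14].

**Lemma 4** *For all $M,C_1,q>0$ there are $P\ge2$ and $\delta>0$ such that the jittered grid has the local property.*

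*Proof.* Let $x_0<x_1<x_2$ be the grid points in $[0,1)$, and put
$$\rho(F,x)=\min\Big\{\min_{i\ne j}|F(x_i)-F(x_j)|,\ \min_i\min_{t\in[0,1]}\big(|F(t)-F(x_i)|+|F'(t)|\big)\Big\}.$$
Thus $\rho>0$ means that the $F(x_i)$ are distinct regular values of $F$ on $[0,1]$. This holds almost surely, since $F$ is analytic and nonconstant. By (8), we may work on the event $\rho\ge\kappa$.

We show that for large $P$ and $\delta=1/P$, the hypothesis of the local property is never satisfied on this event. Otherwise, compactness gives $(F,w,\theta,x)$ with $\rho(F,x)\ge\kappa$ and with $\mu_j(J)=0$ for all $j$ on both blocks.

Let $G$ and $u$ be analytic near $[c,c']$, and let $y_0$ be a regular value of $G$ on this interval. Near $y_0$, the image of the measure $u(t)\,dt$ under $G$ has density $\sum_{G(t)=y}u(t)/|G'(t)|$. On each side of $y_0$ this agrees with a function analytic at $y_0$. Interior preimages contribute equally to the two sides. Hence the right germ minus the left germ is
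$$\mathbf 1_{\{G(c)=y_0\}}\,u(t_c(y))\,t_c'(y)-\mathbf 1_{\{G(c')=y_0\}}\,u(t_{c'}(y))\,t_{c'}'(y),\tag{10}$$
where $t_c$ and $t_{c'}$ are the local inverses of $G$ at $c$ and $c'$.

Suppose $\theta=0$. Then $\int_JF^jw=0$ for all $j\ge0$, so the image of $w\,dt$ on $[x_0,x_1]$ under $F$ is zero. Formula (10) at $F(x_0)$ gives $w\equiv0$, a contradiction.

Suppose $\theta>0$. Then $G=F+\theta w$ and $F$ have the same distribution on each block. Let $y_0$ be the value of $F$ at an end point of a block. Within the block, the set $\{|F-y_0|\le r\}$ has measure $O(r)$. A critical point of $G$ at level $y_0$ would give the set $\{|G-y_0|\le r\}$ measure at least $c\sqrt r$. So $y_0$ is also a regular value of $G$ on the closed block.

By (10) with $u=1$, the function $G$ must take the value $y_0$ at an end point. Therefore
$$\{G(x_i),G(x_{i+1})\}=\{F(x_i),F(x_{i+1})\},\qquad i=0,1.$$
The three values $F(x_i)$ are distinct, so $G(x_i)=F(x_i)$ for all $i$. Now (10) at $F(x_0)$ shows that $F$ and $G$ have the same local inverse at $x_0$. Hence $G=F$ and $w\equiv0$, again a contradiction. ∎

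### 3.4 Proof of Theorem 1(i) and Theorem 3

We may assume that $t$ lies in cell $0$. Fix $\gamma>0$, take $\beta$ from Lemma 2, and take $M$ from Lemma 1 applied with $\beta/3$. For the moment, $P\ge2$ and $\eta$ are arbitrary. With $g$ from (4), put
$$v=g-f,\qquad R=\Big\lceil\frac{\log(1/\tau)}{2aP}\Big\rceil,$$
$$\Delta=\max_{j\le P}\ \max_{J\subset[-R,R+2]}\Big|\int_J(g^j-f^j)\Big|,\qquad\zeta=\Delta^{1/P}+e^{-R}.$$
Then $\Delta\le3$. By (4) and (5), $E\Delta^2\le C\tau\log(1/\tau)$. The binomial theorem gives
$$\Big|\int_J\big[(g-f(k))^j-(f-f(k))^j\big]\Big|\le2^j\Delta.\tag{11}$$

Call a cell *regular* if (7) holds there for both $f'$ and $v$. All but $2\beta R/3$ cells with $|k|\le R$ are regular. In a regular cell write $s=|f'|_k$ and $b=|v|_k$.

If $b>e^{-R}$, then $w=v(k+\cdot)/b$ belongs to $\mathcal F$. Compactness of $\mathcal F$ and (11) with $j=2$ on the long block then give
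$$cb^2\le\int_Jv^2\le4\int_J(f-f(k))^2+8\Delta\le C(\|f'\|_k^2+\Delta).$$
Since $\sqrt\Delta\le2\Delta^{1/P}$, every regular cell satisfies
$$b\le\tfrac12C_1(s+\zeta),\tag{12}$$
with $C_1$ independent of $P$ and $\eta$.

Define $q$ by $q^{\beta/3}=1/(8e^2)$. Now fix $\delta$, together with $\eta$ or $P$, by Lemma 3 or Lemma 4.

Call cell $k$ *unlucky* if $f'$ satisfies (7) there, $s>e^{-R}$, and the event of the local property, translated to cell $k$, fails for $F=(f(k+\cdot)-f(k))/s$. This definition does not involve $g$. The cells are therefore unlucky independently, each with probability at most $q$. The probability that more than $\beta R/3$ of them are unlucky is at most $2^{2R+1}q^{\beta R/3}\le e^{-2R}$.

Consider a regular cell that is not unlucky. If $b\le e^{-R}$ or $s\le\zeta$, then (7) and (12) give $\|v\|_k\le C\zeta$. Otherwise $F'$ and $w$ belong to $\mathcal F$, and $\theta=b/s\le C_1$. Using (11) and $\zeta<s\le\omega$, we obtain
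$$|\mu_j(J)|\le\frac{2^j\Delta}{s^{j-1}b}\le\frac{C\zeta}b,\qquad j\le P.$$
If the right side exceeds $\delta$, then again $\|v\|_k\le C\zeta$. If it does not, the local property gives condition (Z).

Thus, with probability at least $1-e^{-2R}$, Lemma 2 applies at level $C\zeta$. Since $|v|\le2$ and $a\le1$,
$$Ev(t)^2\le Ce^{2\gamma R}\big[(E\Delta^2)^{1/P}+e^{-2aR}\big]+4e^{-2R}\le C\tau^{(1-\gamma/a)/P}\log(1/\tau).$$
For the cluster grid, $P=p$ and $\gamma$ is arbitrary, which proves Theorem 1(i). For the jittered grid, the choice $\gamma=a/4$ proves Theorem 3. ∎

## 4. PROOFS OF THE LOWER BOUNDS

### 4.1 A finite-dimensional family

Since $p-1<D$, we can choose $\Omega'<\Omega$ with $(p-1)\nu<\Omega'/\pi$. Let $K=\lceil\log(1/\tau)\rceil$ and $n=C_2K$, where $C_2$ is a large integer. Put $t_i=i\pi/\Omega'$, $\operatorname{sinc}t=(\sin t)/t$, and
$$\Lambda(t)=\operatorname{sinc}(\Omega't)\operatorname{sinc}^K\!\Big(\frac{(\Omega-\Omega')t}K\Big),\qquad f_x(t)=\frac rn\sum_{i=1}^nx_i\Lambda(t-t_i),$$
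for $x\in[-1,1]^n$. The amplitude $r$, chosen below, is at most a positive power of $\tau$. We have $f_x\in B(\Omega)$, $|f_x|\le r$ and $f_x(t_i)=rx_i/n$.

Let $\ell=eK/(\Omega-\Omega')$ and $I=[t_1-\ell,t_n+\ell]$. Outside $I$,
$$|f_x(t)|\le r\tau\Big(\frac\ell{\ell+\operatorname{dist}(t,I)}\Big)^K,\qquad\text{so}\qquad\sum_{j\tau\notin I}f_x(j\tau)^2\le Cr^2\tau n.\tag{13}$$

The grid cuts $I$ into $N$ pieces, with $EN\le\nu|I|+2$. For large $C_2$ we have $(p-1)EN\le(1-\kappa_0)n$, where $\kappa_0>0$ is a constant. By Markov's inequality,
$$(p-1)N<n\tag{14}$$
with probability at least $\kappa_0$. For a nonrandom grid, (14) always holds.

Fix a grid satisfying (14). We give the estimator the unordered sample of each piece and all individual samples outside $I$. These determine the original data.

We use the following result of Han and Niles-Weed [15, Corollary 1.3]. Take any number of independent variables $N(\theta_j,\sigma^2)$ with $|\theta_j|\le r$, and permute them uniformly at random. If $r/\sigma$ is below an absolute constant, then the $\chi^2$ divergence of this vector from an i.i.d. vector with the same marginal law is at most $C(r/\sigma)^4$, whatever the number of variables.

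Accordingly, replace the $n_J$ observations of each nonempty piece $J$ by independent draws from
$$q_{J,x}(y)=\frac1{n_J}\sum_{j\tau\in J}\varphi(y-f_x(j\tau)),$$
where $\varphi$ is the noise density. Replace the samples outside $I$ by pure noise. By the cited result and (13), the law of the data changes in total variation by at most $C(nr^2+r\sqrt{\tau n})=O(\tau^c)$, uniformly in $x$. We call the result the *auxiliary model*.

Put $S_{J,i}(x)=\sum_{j\tau\in J}f_x(j\tau)^i$, a homogeneous polynomial of degree $i$. For $|\theta|\le1$,
$$|\partial_\theta^k\varphi(y-\theta)|\le C\varphi(y)e^{C|y|},\qquad q_{J,x}(y)\ge c\,\varphi(y)e^{-C|y|}.$$
The interval $I$ contains at most $Cn/\tau$ sampling instants. Taylor's formula at $\theta=0$ therefore gives two facts about the auxiliary model.

- **(A)** If $S_{J,i}(x)=S_{J,i}(x')$ for all $J$ and all $i<k$, then the Kullback divergence between the laws at $x$ and $x'$ is at most $Cnr^{2k}/\tau$.
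- **(B)** If $|u|\le1$ and $u\cdot\nabla S_{J,i}(x)=0$ for all $J$ and all $i<k$, then the Fisher information at $x$ in direction $u$ is at most $Cnr^{2k}/\tau$.

Indeed, the terms of degree less than $k$ cancel in $q_{J,x}-q_{J,x'}$ and in $u\cdot\nabla q_{J,x}$, respectively. The remainder is at most $Cr^k\varphi(y)e^{C|y|}$ in both cases.

### 4.2 Proof of Theorem 2

(i) The polynomials $S_{J,i}$ with $i=1,3,\dots,2p-3$ are odd, and by (14) there are fewer than $n$ of them. By the Borsuk–Ulam theorem they have a common zero $x$ on the unit sphere. Then $x$ and $-x$ satisfy (A) with $k=2p-1$.

Take $r=(c\tau/n)^{1/(2k)}$ with $c$ small. The laws of the original data under $f_x$ and $f_{-x}$ are then within $1/2$ in total variation. At some $t_i$ the two signals differ by at least $2rn^{-3/2}$. Le Cam's two-point bound gives
$$\operatorname{MSE}(\hat f)\ge cr^2n^{-3}\ge c\,\tau^{1/(2p-1)}n^{-4}.$$

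(ii) Let $t_*$ be the centre of the sampling instants in one block. If $f$ has period $2h$, then $f(t)$ and $f(2t_*-t)$ have the same unordered sampled values in every block.

Take $f(t)=\cos(\pi t/h+\phi)$ with a uniform phase $\phi$. The reflection preserves this prior, and
$$f(t)-f(2t_*-t)=-2\sin(\pi t_*/h+\phi)\sin(\pi(t-t_*)/h).$$
Averaged over $\phi$ and $t\in\{0,h/2\}$, the square of this difference equals $1$. The Bayes risk is therefore at least $1/4$ for every value of $c_0$. ∎

### 4.3 Proof of Theorem 1(ii)

The pair $x,-x$ above depends on the grid, so it cannot be used against a random grid. We use instead a fixed prior, and let only the direction of perturbation depend on the grid. Let $X$ have density $\varpi(x)=\prod_i\cos^2(\pi x_i/2)$ on $[-1,1]^n$. Then $E|\nabla\log\varpi(X)|^2=\pi^2n$. All norms of vectors and tensors below are Euclidean.

**Lemma 5** *Let $n\ge n_0(p)$. For any family of fewer than $n$ real polynomials of degree less than $p$ on $\mathbb R^n$, there is a smooth vector field $W$, orthogonal to all their gradients, such that*
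$$|W|\le1,\qquad|\nabla W|\le2n^4,\qquad E|W(X)|^2\ge3/8.$$

*Proof.* Take a largest square submatrix of the Jacobian whose determinant is not identically zero, and add one more column. Cramer's rule gives a polynomial field $V\not\equiv0$ of degree at most $pn$. It is orthogonal to all the gradients, because all larger minors vanish. If the Jacobian is zero, take $V$ constant.

With $\lambda=n^4$, put
$$Z^2=\sum_{k\ge0}\lambda^{-2k}|\nabla^kV|^2,\qquad W=V/Z.$$
Then $Z>0$ everywhere, $|V|\le Z$, $|\nabla V|\le\lambda Z$ and $|\nabla Z|\le\lambda Z$. This proves the first two bounds.

Inequality (6) holds for vector-valued $Q$ with $2C_0$ in place of $C_0$. To see this, let $\xi$ be a standard Gaussian vector and suppose $|Q'(t)|>\lambda|Q(t)|$. The variables $\xi\cdot(Q'(t)\pm\lambda Q(t))$ are positively correlated, so $|\xi\cdot Q'(t)|>\lambda|\xi\cdot Q(t)|$ with probability at least $1/2$. Now apply (6) to $\xi\cdot Q$ and use Fubini's theorem.

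We apply this to $\nabla^kV$ along lines parallel to the coordinate axes. Each coordinate of $X$ has density at most one, so
$$\Pr\Big\{|\partial_i\nabla^kV(X)|>\frac\lambda{2\sqrt n}|\nabla^kV(X)|\Big\}\le\frac{4C_0pn^{3/2}}\lambda.$$
Summing over $i\le n$ and $k\le pn$ gives $O(n^{-1/2})$. So, with probability at least $1/2$, we have $|\nabla^kV|\le(\lambda/2)^k|V|$ for all $k$. On this event $|W|^2\ge3/4$. ∎

Take $r=\tau^{1/(2p)}$. By (14), Lemma 5 applies to the polynomials $S_{J,i}$ with $1\le i<p$. Let $\mathcal L$ be the score of the auxiliary model at $x$ in direction $W(x)$. By (B), $E_x\mathcal L^2\le Cn$.

We follow the proof of the van Trees inequality [16]. Let $\hat X_i$ be $n\hat f(t_i)/r$ truncated to $[-1,1]$, and let $b(x)=E_x\hat X-x$. Then
$$(W\cdot\nabla)b=E_x[(\hat X-x)\mathcal L]-W.$$
Take the inner product with $\varpi W$ and integrate by parts. Since $\varpi$ vanishes on the boundary,
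$$E|W|^2=E\big[W\cdot(\hat X-X)\,\mathcal L\big]+\sum_k\int b_k\operatorname{div}(\varpi W_kW)\,dx.$$
The vector with components $\operatorname{div}(\varpi W_kW)/\varpi$ has norm at most $2n^4(1+\sqrt n)+|\nabla\log\varpi|$. The Cauchy–Schwarz inequality now gives
$$3/8\le Cn^{9/2}\big(E|\hat X-X|^2\big)^{1/2}.$$

Hence $E|\hat X-X|^2\ge cn^{-9}$ in the auxiliary model. The loss is at most $4n$ and the two models differ by $O(\tau^c)$, so the same bound holds in the original model. It is uniform over the grids satisfying (14), which have probability at least $\kappa_0$.

The prior does not depend on the grid. Averaging over the grid and over $i$, we conclude that
$$\operatorname{MSE}(\hat f)\ge\frac1n\sum_{i=1}^nE\big(\hat f(t_i)-f_X(t_i)\big)^2\ge c\,r^2n^{-12}\ge c\,\tau^{1/p}(\log1/\tau)^{-12}.\qquad∎$$

## REFERENCES

[1] M. Pawlak and U. Stadtmüller, "Signal recovery from grouped data."

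[2] H.J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[3] A. Kumar, "Bandlimited signal reconstruction from the distribution of unknown sampling locations," arXiv:1303.1285, 2013.

[4] A. Mallick and A. Kumar, "Bandlimited field reconstruction from samples obtained at unknown random locations on a grid," arXiv:1611.10211, 2016.

[5] A. Abid, A. Poon and J. Zou, "Linear regression with shuffled labels," arXiv:1705.01342, 2017.

[6] M.C. Tsakiris et al., "An algebraic-geometric approach for linear regression without correspondences," *IEEE Trans. Information Theory*, vol. 66, 2020.

[7] A. Burman, S. Choudhury and D. Dey, "Doubly-unlinked regression for dependent data," arXiv:2603.19506, 2026.

[8] P. Rigollet and J. Weed, "Uncoupled isotonic regression via minimum Wasserstein deconvolution," *Information and Inference*, vol. 8, 2019.

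[9] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[10] A.S. Bandeira et al., "Estimation under group actions: recovering orbits from invariants," *Appl. Comput. Harmon. Anal.*, vol. 66, 2023.

[11] L.H. Loomis, "A note on the Hilbert transform," *Bull. Amer. Math. Soc.*, vol. 52, 1946.

[12] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, vol. 129, 2001.

[13] G. Schmeisser and F. Stenger, "Sinc approximation with a Gaussian multiplier," *Sampl. Theory Signal Image Process.*, vol. 6, 2007.

[14] F. Pakovich and M. Muzychuk, "Solution of the polynomial moment problem," *Proc. London Math. Soc.*, vol. 99, 2009.

[15] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, version of September 2024.

[16] R.D. Gill and B.Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
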